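# PARO: Sharp Pathwise Guarantees for Allocating Rollouts in RL Post-Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zong, Wang, Hu, Jiang and Shen (2026) treat rollout scheduling as the maximization of a concave utility of prompt exposure, with unknown rates that are seen only through proxies. Over $K$ rounds, their scheduler CERO has regret per prompt $O(\kappa/\sqrt K+\kappa\bar e)$. Here $\bar e$ is the mean proxy error and $\kappa$ is the ratio of the per-prompt cap to the average allocation. We give a deterministic scheduler, PARO, whose regret per prompt on every path is $O(1/K+1/R+\min\{\kappa\bar e,\sqrt{\bar e}\})$, where $R\ge K/\kappa$ is the budget per prompt. The proxy term can also be replaced by the mean squared relative error. The new bound needs no additional assumption and never exceeds the old one, constants included. We prove lower bounds for all of its terms. For drifting rates we remove the factor $\kappa$ from the drift term, which then has optimal order. With Bernoulli feedback, PARO attains the minimax rate $K^{-2/3}$, whereas the earlier bound cannot certify a rate faster than $K^{-1/3}$.

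**Key words:** reinforcement learning, LLM post-training, online resource allocation, online rounding, minimax regret

## 1 Introduction

Group-relative reinforcement learning learns from differences in reward among responses to the same prompt (Shao et al., 2024). Responses are expensive, and some prompts yield much more reward contrast than others, so several methods redistribute rollouts within a batch (Li et al., 2025; Nguyen et al., 2026). Zong et al. (2026b) instead share one budget across the whole training run. Their main theorem bounds the regret of their primal–dual scheduler, CERO, for every realized sequence of proxies.

That bound has an optimization term of order $\kappa/\sqrt K$, present even when the proxies are exact, and a proxy term of order $\kappa\bar e$. The factor $\kappa$ is large when a round can serve only a small part of the prompt pool. It is about $140$ in their experiments, where the optimization term alone is six times the largest possible regret. This leads to the question studied here:

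<p align="center"><i>How much utility must a scheduler lose because it acts online and on inexact proxies?</i></p>

We answer it by separating planning from rounding. In each round, PARO (plan-and-round optimization) solves the full-horizon problem for the current proxies and aims to execute a $1/K$ share of the solution. The difficulty is to turn these changing fractional shares into integers under the caps. Our rounding rule tolerates a larger error on a prompt whose planned exposure is far from both zero and its cap. Such an error can be reflected inside the feasible interval, so its first-order cost can be charged to the loss of the plans themselves.

We make three contributions.

- **A stronger pathwise theorem.** The optimization term falls from $O(\kappa/\sqrt K)$ to $O(1/K+1/R)\subseteq O(\kappa/K)$. The proxy term gains two bounds free of $\kappa$, one of them quadratic in the error (Theorem 1). The drift term also loses its factor $\kappa$ (Theorem 2).
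- **Lower bounds.** Every term in the new guarantees is needed (Theorem 3). Under tight capacity and for $R\ge K$, this determines the optimal pathwise regret up to absolute constants (Corollary 1).
- **A guarantee with no assumption on proxy accuracy.** When the rates are learned from Bernoulli rewards, the quadratic bound leads to the minimax regret, with no logarithmic factor in the leading term (Theorem 4).

**Relation to prior work.** The model and both benchmarks are those of Zong et al. (2026b), whose guarantees are the best we know of for this problem. Our methods draw on online resource allocation, derandomized rounding and bandit optimization. Appendix A discusses these sources.

## 2 Finite-Horizon Rollout Optimization

### 2.1 Problem Formulation

There are $M$ prompts and $K$ rounds. In round $k$, prompt $i$ receives $N_{i,k}$ units of $g$ responses each, and its exposure becomes $z_{i,k}=\sum_{t\le k}N_{i,t}$. An allocation is feasible if
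$$
N_{i,k}\in\{0,\dots,N_{\max}\},\qquad \sum_iN_{i,k}\le C,\qquad \sum_{i,k}N_{i,k}\le B .
$$
The parameters are integers with $0<B\le KC$ and $C\le MN_{\max}$. Put
$$
Z=KN_{\max},\qquad \bar B=B/K,\qquad R=B/M,\qquad \kappa=Z/R .
$$
Zong et al. (2026b) write $\kappa$ as $N_{\max}/\bar N$. Note that $\kappa\ge1$ and $1/R\le\kappa/K$.

Every integer vector with $0\le z_i\le Z$ and $\sum_iz_i\le B$ is the terminal exposure of a feasible allocation. To obtain one, list the units prompt by prompt and deal them to the rounds cyclically (Zong et al., 2026b, Appendix C.2).

### 2.2 Value-capture utility

Prompt $i$ has an unknown rate $q_i\in[0,1/4]$ and utility $U(q_i,z)=1-\exp(-4\lambda q_iz/R)$, where $\lambda>0$. Its slope in $z$ is at most $\bar c=\lambda/R$. Let $\mathsf{OPT}^{\rm stat}_K$ be the largest value of $\sum_iU(q_i,z_{i,K})$ over feasible allocations, and let $\mathrm{Reg}^{\rm stat}_K$ be the amount by which a scheduler falls short of it. Every scheduler has $\mathrm{Reg}^{\rm stat}_K\le M\min\{1,\lambda\}$.

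### 2.3 Fractional plans

We mostly use the normalized rate $c=4\lambda q\in[0,\lambda]$ and the normalized exposure $x=z/R$. Define
$$
u(c,x)=1-e^{-cx},\qquad F_{\mathbf c}(\mathbf x)=\sum_iu(c_i,x_i),\qquad 
\mathcal S=\Big\{\mathbf x\in[0,\kappa]^M:\sum_ix_i=M\Big\}.
$$
A *plan* is an element of $\mathcal S$. Since $u$ is nondecreasing in $x$,
$$
\mathsf{OPT}^{\rm stat}_K\le\max_{\mathbf x\in\mathcal S}F_{\mathbf c}(\mathbf x).\tag{1}
$$
The maximum is attained by water-filling.

## 3 Reward-Variation Proxy

**Arbitrary proxies.** Before round $k$ the scheduler sees proxies $\hat q_{i,k}\in[0,1/4]$, which may depend on the past in any way. Write $\hat c_{i,k}=4\lambda\hat q_{i,k}$. Let
$$
\rho(q,\hat q)=\frac{|q-\hat q|}{\max\{q,\hat q\}},\qquad \rho(0,0)=0,
$$
be the relative error. Following Zong et al. (2026b), we measure errors after each round's feedback:
$$
\bar e^{\rm stat}_K=\frac1{MK}\sum_{i,k}|\hat q_{i,k+1}-q_i|,\qquad
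\bar\chi^{\rm stat}_K=\frac1{MK}\sum_{i,k}\min\big\{4\lambda\kappa|\hat q_{i,k+1}-q_i|,\ 3\rho(q_i,\hat q_{i,k+1})^2\big\}.
$$
The first measure is theirs. The second is at most $4\lambda\kappa\bar e^{\rm stat}_K$, and also at most three times the mean squared relative error.

**Bernoulli feedback.** For Theorem 4 only, each prompt has its own independent stream of i.i.d. Bernoulli$(p_i)$ rewards, revealed as responses are generated, and $q_i=p_i(1-p_i)$. Split the stream into consecutive disjoint pairs. The two rewards in a pair differ with probability $2q_i$. Let $m_t$ count such pairs among the first $t$, and put $J=(gR/\lambda)^{2/3}$. We use the optimistic proxy
$$
\hat q_i(t)=\min\left\{\frac14,\ \frac{m_t+\big(J\max\{m_t,J^{1/3}\}\big)^{1/4}}{2t}\right\},\qquad \hat q_i(0)=\frac14,\tag{2}
$$
and set $\hat q_{i,k}=\hat q_i(t_{i,k})$ with $t_{i,k}=\lfloor gz_{i,k-1}/2\rfloor$.

For real $t>0$ define the nonincreasing function
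$$
\omega_i(t)=\min\left\{1,\frac{J^{1/3}+(2q_iJt)^{1/4}}t\right\}\mathbf 1\{2q_it\le J\},\qquad\omega_i(0)=1 .
$$
Throughout, $\lesssim$ hides an absolute constant.

**Proposition 1 (Calibration at all sample sizes).** *Let $J\ge1$. For each prompt there is a random variable $Y_i\ge1$ with $\mathbb EY_i^{12}\lesssim1$ such that, for every integer $t\ge0$,*
$$
\rho(q_i,\hat q_i(t))\le32Y_i^6/\sqrt J\qquad\text{or}\qquad0\le\hat q_i(t)-q_i\le2Y_i\,\omega_i(t).
$$

The statement covers all $t$ at once, so it applies to adaptively chosen sample sizes. It is proved in Appendix F.

## 4 PARO Algorithm

PARO keeps three numbers for each prompt: a virtual exposure $y_{i,k}$, a rounding error $D_{i,k}$ and an accumulated rounding variance $Q_{i,k}$.

**Planning.** In round $k\ge2$, compute a plan $\mathbf s_k\in\arg\max_{\mathcal S}F_{\hat{\mathbf c}_k}$. The target for the round is $f_{i,k}=Rs_{i,k}/K$, so that $0\le f_{i,k}\le N_{\max}$ and $\sum_if_{i,k}=\bar B$.

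**Rounding.** The targets that are rounded up are those for which doing so is cheapest under the potential
$$
\Phi(D,Q)=\bar cD^2+e^{-3Q/4}\cosh D .\tag{3}
$$
The first term accounts for the curvature of the utility. The second keeps $|D|$ from greatly exceeding $Q$.

> **Algorithm 1: PARO**
>
> In round 1, allocate any $\lfloor\bar B\rfloor$ units within the caps. Set $y_{i,1}=D_{i,1}=Q_{i,1}=0$. For $k=2,\dots,K$:
>
> 1. Compute $\mathbf s_k$ and $\mathbf f_k$. Set $r_i=f_{i,k}-\lfloor f_{i,k}\rfloor$ and $Q_{i,k}=Q_{i,k-1}+r_i(1-r_i)$.
> 2. Compute the scores $\sigma_i=\Phi(D_{i,k-1}+1-r_i,Q_{i,k})-\Phi(D_{i,k-1}-r_i,Q_{i,k})$.
> 3. Minimize $\sum_i\sigma_i\xi_i$ subject to $0\le\xi_i\le\lceil r_i\rceil$ and $\sum_i\xi_i=\sum_ir_i$, by filling coordinates in increasing order of score.
> 4. Set $D_{i,k}=D_{i,k-1}+\xi_i-r_i$ and $y_{i,k}=y_{i,k-1}+\lfloor f_{i,k}\rfloor+\xi_i$.
> 5. Allocate $N_{i,k}=\lfloor y_{i,k}\rfloor-\lfloor y_{i,k-1}\rfloor$ and receive the next proxies.

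**Feasibility.** In each round the increments of $y_{i,k}$ lie in $[0,N_{\max}]$ and sum to $\bar B$, and at most one of them is fractional. Each $N_{i,k}$ is at most the ceiling of its increment. Hence $N_{i,k}\le N_{\max}$ and $\sum_iN_{i,k}\le\lceil\bar B\rceil\le C$. Total spending is at most $\bar B+\sum_iy_{i,K}=B$. A round requires one water-filling computation and one sort, and there are no step sizes to choose.

## 5 Performance Guarantees

All results concern the surrogate objective of Section 2. Write
$$
\tau=\frac\lambda K+\frac{\lambda(2+\lambda)}R .
$$

**Fixed-rate benchmark.** With $G_B=\max\{\bar B,C-\bar B\}$, Theorem 1 of Zong et al. (2026b) states that CERO satisfies
$$
\frac{\mathrm{Reg}^{\rm stat}_K}M\le\min\left\{1,\ \frac{\lambda(\kappa+G_B/\bar B)}{\sqrt K}+8\lambda\kappa\,\bar e^{\rm stat}_K\right\}.\tag{4}
$$

**Theorem 1 (Fixed-rate pathwise guarantee).** *For every $\mathbf q\in[0,1/4]^M$ and every realized proxy sequence, PARO satisfies*
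$$
\frac{\mathrm{Reg}^{\rm stat}_K}M\le\min\left\{1,\ \lambda,\ \tau+\min\Big\{2\bar\chi^{\rm stat}_K,\ 4\sqrt{\lambda\bar e^{\rm stat}_K}\Big\}\right\}.\tag{5}
$$
*For all parameter values and all proxy sequences, the right side of (5) is at most the right side of (4).*

The proof is in Appendix C. For fixed $\lambda$, the theorem has two consequences that (4) does not give.

- The regret per prompt vanishes whenever $K,R\to\infty$ and $\bar e^{\rm stat}_K\to0$, however fast $\kappa$ grows.
- If $\kappa$ is bounded, the rates are bounded away from zero, and the root mean square proxy error is $O(K^{-1/2})$, then the regret per prompt is $O(1/K)$.

The experiments of Zong et al. (2026b) have $\lambda=1$, $K=500$, $R\approx7.1$ and $\kappa\approx140$. There the optimization term in (4) is about $6.3$, while $\tau\approx0.42$.

**Time-varying rates and a same-path benchmark.** For a rate path $(q_{i,k})$, the value of an allocation is
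$$
\sum_{i,k}\big[U(q_{i,k},z_{i,k})-U(q_{i,k},z_{i,k-1})\big].
$$
Let $\mathrm{Reg}^{\rm dyn}_K$ be the shortfall from the best feasible allocation for the same path. Define $\bar e^{\rm dyn}_K$ and $\bar\chi^{\rm dyn}_K$ as in Section 3, with $q_{i,k}$ in place of $q_i$. Let
$$
W_K=\max_i\big(\max_kq_{i,k}-\min_kq_{i,k}\big)\ \le\ V_K=\sum_{k<K}\|\mathbf q_{k+1}-\mathbf q_k\|_\infty .
$$

**Theorem 2 (Same-path drifting-rate guarantee).** *For every rate path and proxy sequence, PARO satisfies*
$$
\frac{\mathrm{Reg}^{\rm dyn}_K}M\le\tau+\min\Big\{2\bar\chi^{\rm dyn}_K,\ 4\sqrt{\lambda\bar e^{\rm dyn}_K}\Big\}+4\lambda\big(1+\min\{2,\kappa\}\big)W_K .
$$

The drift term is at most $12\lambda W_K$, compared with $4\lambda(1+\kappa)V_K$ in Theorem 2 of Zong et al. (2026b). The proof is in Appendix D.

**Lower bounds.** A pathwise guarantee must hold for every outcome of a scheduler's internal randomness, and for target rates that are unrelated to the rewards. We may therefore fix the randomness and the rewards, and regard a scheduler as a deterministic function of the proxies it has seen.

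**Theorem 3 (Necessity of each term).** *Let $\lambda=1$, let $R$ be an integer, and let $2\le\kappa\le M$. The following hold for every scheduler.*

*(a) For each $\eta\in(0,1/4]$, some input has $\bar e^{\rm stat}_K\le\eta$ and $\mathrm{Reg}^{\rm stat}_K/M\ge\frac1{11}\min\{\kappa\eta,\sqrt\eta\}$.*

*(b) Let $B=KC$. Some input has $\bar e^{\rm stat}_K=0$ and $\mathrm{Reg}^{\rm stat}_K/M\ge1/(18K)$. Moreover, if $A\ge1$ and $\mathrm{Reg}^{\rm stat}_K/M\le\alpha+A\bar\chi^{\rm stat}_K$ on all inputs, then $\alpha\ge1/(4000AR)$.*

*(c) Let $B=KC$, with $M$ and $K$ even. For each $w\in[0,1/32]$, some input has $\bar e^{\rm dyn}_K=0$, $V_K=w$ and $\mathrm{Reg}^{\rm dyn}_K/M\ge w/7$.*

The proof is in Appendix E. A fixed rate vector is a special rate path, so Theorems 2 and 3 combine as follows.

**Corollary 1 (Optimal pathwise regret).** *Assume all the conditions in Theorem 3, and let $R\ge K$. Over inputs with $\bar e^{\rm dyn}_K\le\eta$ and $V_K\le w$, the smallest worst-case regret per prompt of any scheduler is, up to absolute constants,*
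$$
\frac1K+\min\{\kappa\eta,\sqrt\eta\}+w .
$$
*PARO attains this order without knowing $\eta$ or $w$.*

When $R<K$, the upper and lower bounds in the corollary differ by the additive term $3/R$. Theorem 3(b) shows that this term is necessary for guarantees linear in $\bar\chi^{\rm stat}_K$. We do not know whether it is necessary for guarantees that involve only $\bar e^{\rm stat}_K$.

**Learning the rates from rewards.** We now consider Bernoulli feedback, where the accuracy of a proxy depends on the allocation.

**Theorem 4 (Minimax regret under Bernoulli feedback).** *Let $n=gR\ge\max\{\lambda^2,\lambda^{-2}\}$.*

*(a) For every $\mathbf p\in[0,1]^M$, PARO with the proxy (2) satisfies*
$$
\frac{\mathbb E\,\mathrm{Reg}^{\rm stat}_K}M\lesssim\Big(\frac\lambda n\Big)^{2/3}+\frac{\lambda(\lambda+N_{\max}+\ln K)}R .
$$

*Suppose in addition that $R$ is an integer, $\kappa\ge2$ and $M\ge2$. Consider any scheduler, possibly randomized.*

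*(b) For some $\mathbf p$, $\ \mathbb E\,\mathrm{Reg}^{\rm stat}_K/M\ge10^{-3}(\lambda/n)^{2/3}$.*

*(c) If $\lambda=1$, then for any rule that computes proxies from the observed rewards, some $\mathbf p$ has $\mathbb E\big[\mathrm{Reg}^{\rm stat}_K/M+\bar e^{\rm stat}_K\big]\ge10^{-3}n^{-1/3}$.*

Fix $\lambda$, $g$, $N_{\max}$ and $\kappa\ge2$, so that $R$ is proportional to $K$. By (a) and (b), the minimax regret per prompt is $\Theta(K^{-2/3})$, uniformly in $M\ge2$.

The right side of (4) is at least CERO's regret per prompt, and it is also at least $\bar e^{\rm stat}_K$. By (c), for $\lambda=1$ its worst-case expectation is therefore $\Omega(K^{-1/3})$, whichever proxy is used. The proof of Theorem 4 is in Appendix F.

## 6 Conclusion

Re-planning in each round and rounding with a variance-aware potential improves the optimization, proxy and drift terms in the guarantees for CERO, and each new term has a lower bound of the same order. PARO spends within one unit of $B/K$ in every round, so these rates do not require adaptive pacing. The results concern a new scheduler and the surrogate objective. We have run no training experiments and make no claim about downstream accuracy.

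## Appendix A: Related Work

**Adaptive rollout allocation.** Li et al. (2025), Nguyen et al. (2026) and Kim et al. (2026) divide the budget of a training step according to estimated prompt value. Zong et al. (2026a) introduced the cross-epoch formulation and an $O(\sqrt K)$ regret bound for fixed utilities. Zong et al. (2026b) added round capacities, inexact proxies and drifting rates. Our proof of Theorem 2 reuses their reduction to a fixed midrange rate.

**Online resource allocation.** Dual methods give square-root regret for concave objectives under stochastic arrivals (Agrawal and Devanur, 2015; Balseiro et al., 2020). Re-solving gives logarithmic regret under additional regularity (Ma et al., 2022). Those papers take the concave function as known and the arrivals as uncertain. Here the concave function itself is uncertain, and its proxies may be adversarial.

**Online rounding.** Following a changing fractional allocation with integers is the subject of the chairman assignment problem and of cup games. In these problems the worst-case lag of deterministic online rules is logarithmic in the number of items (Coppersmith et al., 2005; Kuszmaul, 2020). The potential (3) uses the hyperbolic cosine method of Spencer (1977) and the variance compensation of Freedman (1975). Minimizing it follows the derandomization ideas of Raghavan (1988) and Ageev and Sviridenko (2004). The reflection argument in Lemma 3 is what converts this potential into a regret bound with no logarithm.

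**Bandit optimization.** For smooth concave functions of sampling proportions, Berthet and Perchet (2017) obtain error $\tilde O(T^{-1/2})$ from $T$ samples. They obtain $\tilde O(1/T)$ under a gap condition, or under strong concavity with an interior optimum. They also prove a $T^{-2/3}$ lower bound for a different feedback model. Theorem 4 assumes no gap, no interior optimum and no lower bound on curvature. It relies on the fact that a prompt with a flat utility also has low reward variance. The horizon-dependent bonus in (2) is in the spirit of MOSS (Audibert and Bubeck, 2009), and the statistical lower bounds follow Assouad's method (see Tsybakov, 2009).

## Appendix B: Utility Properties and Stability of Plans

For $c,\hat c\in[0,\lambda]$ and $s\in[0,\kappa]$, define
$$
\Gamma(c,\hat c,s)=\max_{0\le x\le\kappa}\big\{u(c,x)-u(c,s)-\hat ce^{-\hat cs}(x-s)\big\}.
$$

**Lemma 1 (Loss of a plan).** *Let $\mathbf s$ maximize $F_{\hat{\mathbf c}}$ on $\mathcal S$. For every $\mathbf x\in\mathcal S$,*
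$$
F_{\mathbf c}(\mathbf x)-F_{\mathbf c}(\mathbf s)\le\min\Big\{\sum_i\Gamma(c_i,\hat c_i,s_i),\ \sqrt{M\|\mathbf c-\hat{\mathbf c}\|_1}\Big\}.
$$
*Moreover, $\Gamma(c,\hat c,s)\le\min\{\kappa|c-\hat c|,\,3\rho(c,\hat c)^2\}$. If $\hat c\ge c$, then also $\Gamma(c,\hat c,s)\le(\hat c-c)s$.*

*Proof.* Write $h(x)$ for the expression maximized in $\Gamma$, and $h_i$ for its version at $(c_i,\hat c_i,s_i)$. First-order optimality of $\mathbf s$ gives $\sum_i\hat c_ie^{-\hat c_is_i}(x_i-s_i)\le0$. Hence
$$
F_{\mathbf c}(\mathbf x)-F_{\mathbf c}(\mathbf s)\le\sum_ih_i(x_i)\le\sum_i\Gamma(c_i,\hat c_i,s_i).
$$

Let $d(x)=u(c,x)-u(\hat c,x)$. Concavity of $u(\hat c,\cdot)$ gives $h(x)\le d(x)-d(s)$. The function $d$ has constant sign, and $|d(x)|\le1-e^{-|c-\hat c|x}$. Therefore
$$
h(x)\le1-\exp\big(-|c-\hat c|\max\{x,s\}\big),\tag{6}
$$
which implies $\Gamma\le\kappa|c-\hat c|$. If $\hat c\ge c$, then $d\le0$, so $h(x)\le|d(s)|\le(\hat c-c)s$.

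By Cauchy–Schwarz, $(1-e^{-t})^2\le t\int_0^te^{-2v}dv\le t/2$. Combining this with (6) and applying Cauchy–Schwarz again,
$$
\sum_ih_i(x_i)\le\sum_i\sqrt{|c_i-\hat c_i|(x_i+s_i)/2}\le\sqrt{M\|\mathbf c-\hat{\mathbf c}\|_1}.
$$

It remains to show $\Gamma\le3\rho^2$. The function $u(\cdot,x)$ is concave and vanishes at zero, so $u(a,x)\ge(a/b)u(b,x)$ for $0\le a<b$. Hence $|d|\le\rho$ and $\Gamma\le\rho$. This settles the cases $\rho=0$ and $\rho\ge1/3$.

Otherwise $c,\hat c>0$, the ratio $r=\hat c/c$ lies in $(2/3,3/2)$, and $|r-1|\le\frac32\rho$. Put $a=ce^{-cs}$ and $b=\hat ce^{-\hat cs}$. Maximizing $h$ over all real $x$ and using $\ln(a/b)\ge1-b/a$ gives
$$
\Gamma\le\frac{a-b-b\ln(a/b)}c\le\frac{(a-b)^2}{ac}=\big(H(1)-H(r)\big)^2,\qquad H(v)=ve^{-(v-1/2)cs}.
$$
For $v\ge2/3$ we have $v-\frac12\ge v/4$, and so
$$
|H'(v)|\le\sup_{t\ge0}|1-t|e^{-t/4}=4e^{-5/4}<1.15 .
$$
Thus $\Gamma\le(1.15\cdot1.5)^2\rho^2\le3\rho^2$. ∎

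## Appendix C: Proof of the Fixed-Rate Guarantee

The next two lemmas hold for any sequence of plans.

**Lemma 2 (Potential bound).** *For every $k$, $\ \sum_i\Phi(D_{i,k},Q_{i,k})\le(1+\lambda)M$.*

*Proof.* The sum equals $M$ at $k=1$. Fix $k\ge2$. By convexity of $\Phi$ in $D$,
$$
\Phi(D_{i,k},Q_{i,k})\le\Phi(D_{i,k-1}-r_i,Q_{i,k})+\sigma_i\xi_i .
$$
The vector $\mathbf r$ is feasible in step 3, so $\sum_i\sigma_i\xi_i\le\sum_i\sigma_ir_i$. Let $\zeta_i$ equal $1-r_i$ with probability $r_i$, and $-r_i$ otherwise. We obtain
$$
\sum_i\Phi(D_{i,k},Q_{i,k})\le\sum_i\mathbb E_{\zeta_i}\Phi(D_{i,k-1}+\zeta_i,Q_{i,k}).
$$
The variable $\zeta_i$ has mean zero and variance $w_i=r_i(1-r_i)\le f_{i,k}$. Since $e^x\le1+x+\frac34x^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm\zeta_i}\le e^{3w_i/4}$. As $Q_{i,k}=Q_{i,k-1}+w_i$, the $i$-th term on the right is at most $\Phi(D_{i,k-1},Q_{i,k-1})+\bar cw_i$. The total increase over all rounds is therefore at most $\bar cB=\lambda M$. ∎

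**Lemma 3 (From plans to executed allocations).** *Let $\mathbf c\in[0,\lambda]^M$, and let $\mathbf x^*$ maximize $F_{\mathbf c}$ on $\mathcal S$. Then*
$$
F_{\mathbf c}(\mathbf x^*)-F_{\mathbf c}(\mathbf z_K/R)\le M\tau+\frac2K\sum_{k=2}^K\big[F_{\mathbf c}(\mathbf x^*)-F_{\mathbf c}(\mathbf s_k)\big].
$$

*Proof.* Put $U_i(z)=u(c_i,z/R)$ and $z_i^*=Rx_i^*$. By the KKT conditions, there is a price $\mu$ such that each $z_i^*$ maximizes $U_i(z)-\mu z$ on $[0,Z]$. All slopes lie in $[0,\bar c]$, so we may take $\mu\in[0,\bar c]$. Define
$$
G_i(z)=U_i(z_i^*)-U_i(z)+\mu(z-z_i^*).
$$
On $[0,Z]$ we have $G_i\ge0$, $|G_i'|\le\bar c$ and $0\le G_i''\le\bar c^2$. Whenever $\sum_iz_i=B$,
$$
\sum_iG_i(z_i)=F_{\mathbf c}(\mathbf x^*)-F_{\mathbf c}(\mathbf z/R).\tag{7}
$$

Write $D_i=D_{i,K}$ and $Q_i=Q_{i,K}$, and let
$$
a_i=\frac{z_i^*}K+\sum_{k=2}^Kf_{i,k},\qquad b_i=a_i+D_i=\frac{z_i^*}K+y_{i,K}.
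$$
Both vectors lie in $[0,Z]^M$ and sum to $B$. In each round $r_i(1-r_i)\le\min\{f_{i,k},N_{\max}-f_{i,k}\}$. Summing over rounds gives $Q_i\le\min\{a_i,Z-a_i\}$.

Let $D_i'$ be the projection of $D_i$ onto $[-Q_i,Q_i]$. Then both $a_i+D_i'$ and its reflection $a_i-D_i'$ lie in $[0,Z]$. The curvature bound gives
$$
G_i(a_i+D_i')+G_i(a_i-D_i')\le2G_i(a_i)+\bar c^2D_i^2 .
$$
Drop the nonnegative term $G_i(a_i-D_i')$, and use the slope bound to move from $a_i+D_i'$ to $b_i$:
$$
G_i(b_i)\le2G_i(a_i)+\bar c^2D_i^2+\bar c\,(|D_i|-Q_i)_+\le2G_i(a_i)+\bar c\,\Phi(D_i,Q_i).
$$
The last step uses $t_+\le e^t/2$ and $e^{|D|}/2\le\cosh D$.

The vector $\mathbf a/R$ is the average of $\mathbf x^*,\mathbf s_2,\dots,\mathbf s_K$. Sum over $i$, and apply (7), concavity of $F_{\mathbf c}$ and Lemma 2:
$$
F_{\mathbf c}(\mathbf x^*)-F_{\mathbf c}(\mathbf b/R)\le\frac2K\sum_{k=2}^K\big[F_{\mathbf c}(\mathbf x^*)-F_{\mathbf c}(\mathbf s_k)\big]+\frac{\lambda(1+\lambda)M}R .
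$$
Finally, $z_{i,K}\ge\lfloor y_{i,K}\rfloor\ge b_i-z_i^*/K-1$. Each $U_i$ is nondecreasing with slope at most $\bar c$. Replacing $\mathbf b$ by $\mathbf z_K$ therefore costs at most $\bar c(B/K+M)=M(\lambda/K+\lambda/R)$. ∎

**Proof of Theorem 1.** Combine (1) with Lemma 3, and apply Lemma 1 to each $\mathbf s_k$. The plans use only $\hat{\mathbf q}_2,\dots,\hat{\mathbf q}_K$, all of which are counted in the error measures. The bounds on $\Gamma$ give the term $2\bar\chi^{\rm stat}_K$. The square-root bound, with Jensen's inequality over rounds, gives the term $4\sqrt{\lambda\bar e^{\rm stat}_K}$. Together with the trivial bound $\min\{1,\lambda\}$, this proves (5).

To compare with (4), recall that $2\bar\chi^{\rm stat}_K\le8\lambda\kappa\bar e^{\rm stat}_K$. Since $G_B\ge\bar B$, the optimization term in (4) is at least $\lambda(1+\kappa)/\sqrt K$. If $\sqrt K\le(1+\kappa)\max\{1,\lambda\}$, this is at least $\min\{1,\lambda\}$, and the comparison follows. Otherwise, using $1/R\le\kappa/K$ and $1+3\kappa\le(1+\kappa)^2$,
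$$
\tau\le\frac{\lambda\big(1+(2+\lambda)\kappa\big)}K\le\frac{\lambda\max\{1,\lambda\}(1+\kappa)^2}K\le\frac{\lambda(1+\kappa)}{\sqrt K}.\qquad∎
$$

## Appendix D: Proof of the Same-Path Guarantee

Since $|\partial_c\partial_xu|=|1-cx|e^{-cx}\le1$, we have the increment inequality of Zong et al. (2026b):
$$
\big|[u(c,x)-u(c,x')]-[u(c',x)-u(c',x')]\big|\le|c-c'|\,|x-x'| .\tag{8}
$$
Let $c_i^\circ$ be the midpoint of the range of $c_{i,k}=4\lambda q_{i,k}$ over $k$. Then $|c_{i,k}-c_i^\circ|\le2\lambda W_K$. By (8), the dynamic value of any feasible allocation is within $2\lambda W_KM$ of its value at the fixed rates $\mathbf c^\circ$. If $\mathbf x^*$ maximizes $F_{\mathbf c^\circ}$ on $\mathcal S$, it follows that
$$
\mathrm{Reg}^{\rm dyn}_K\le4\lambda W_KM+F_{\mathbf c^\circ}(\mathbf x^*)-F_{\mathbf c^\circ}(\mathbf z_K/R).
$$

Apply Lemma 3 with $\mathbf c^\circ$. For each $k\ge2$, inequality (8) gives
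$$
F_{\mathbf c^\circ}(\mathbf x^*)-F_{\mathbf c^\circ}(\mathbf s_k)\le F_{\mathbf c_{k-1}}(\mathbf x^*)-F_{\mathbf c_{k-1}}(\mathbf s_k)+2\lambda W_K\|\mathbf x^*-\mathbf s_k\|_1 .
$$
Any two plans are at $\ell_1$ distance at most $2M\min\{1,\kappa-1\}\le M\min\{2,\kappa\}$. Lemma 1 bounds the difference on the right by the error of $\hat{\mathbf q}_k$ relative to $\mathbf q_{k-1}$. These are the errors counted in $\bar e^{\rm dyn}_K$ and $\bar\chi^{\rm dyn}_K$. Summing as in Appendix C proves Theorem 2. ∎

## Appendix E: Proofs of the Pathwise Lower Bounds

Here $\lambda=1$, so $c=4q$.

**Proof of Theorem 3(a).** Let $t_0=\min\{\kappa,\eta^{-1/2}\}\ge2$, $t=\lfloor t_0\rfloor$ and $m=\lfloor M/t\rfloor\ge M/(2t)$. Put $c=\eta t_0=\min\{\kappa\eta,\sqrt\eta\}$, so that $ct\le1$.

Run the scheduler with all proxies equal to zero. Give normalized rate $c$ to its $m$ least exposed prompts, and rate zero to the others. Then $\bar e^{\rm stat}_K\le c/(4t)\le\eta$.

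These $m$ prompts have average normalized exposure at most one, so by concavity the scheduler earns at most $m\,u(c,1)$. The oracle can give each of them $tR\le Z$ units. Hence
$$
\mathrm{Reg}^{\rm stat}_K\ge m(e^{-c}-e^{-ct})\ge mc(t-1)e^{-1}\ge\frac{Mc}{4e}\ge\frac{Mc}{11}.\qquad∎
$$

**Proof of Theorem 3(b).** Fix an integer $k_0\in[1,K]$. Show the proxy $\hat c=1/3$ for all prompts before each of the first $k_0$ rounds. Let $T$ consist of the $\min\{k_0C,\lfloor M/2\rfloor\}$ most exposed prompts after these rounds. Set $c_i=0$ on $T$ and $c_i=1/3$ elsewhere, and make all later proxies exact.

Only $k_0-1$ inexact proxy vectors enter the error measures. Since $C/M=R/K$,
$$
\bar\chi^{\rm stat}_K\le\frac{3(k_0-1)|T|}{MK}\le\frac{3Rk_0(k_0-1)}{K^2}.
$$
In the first $k_0$ rounds, at most $\frac23k_0C$ units go outside $T$. Because $B=KC$, at most $B-k_0C/3$ units go outside $T$ in total.

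The oracle spreads $B$ units as evenly as possible outside $T$, with at most $2R\le Z$ per prompt. It thereby collects the $B$ largest marginal gains, each of which is at least $e^{-2/3}/(3R)\ge1/(6R)$. Therefore
$$
\frac{\mathrm{Reg}^{\rm stat}_K}M\ge\frac{k_0C}{18RM}=\frac{k_0}{18K}.
$$
Taking $k_0=1$ proves the first claim. Taking $k_0=\lceil K/(108AR)\rceil$ gives
$$
\alpha\ge\frac{k_0}K\Big(\frac1{18}-\frac{3AR(k_0-1)}K\Big)\ge\frac{k_0}{36K}\ge\frac1{4000AR}.\qquad∎
$$

**Proof of Theorem 3(c).** Use the exact proxies $\hat{\mathbf q}_{k+1}=\mathbf q_k$. All normalized rates equal $c=1/2$ through round $K/2$. Let $T$ be the $M/2$ least exposed prompts at that time. Their normalized exposures $a_i$ then satisfy $\sum_{i\in T}a_i\le M/4$. Afterwards the rates on $T$ fall to $c-\delta$, where $\delta=4w\le1/8$.

The oracle can give $R$ units to each prompt of $T$ in the first half, and $R$ units to each other prompt in the second half. This earns $Mu(c,1)$.

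Write $\varphi(c,t)=ce^{-ct}$ and $\mu=\varphi(c,1)$. Let $x_i$ be the scheduler's final normalized exposure, and let $\varphi_i(t)$ be the marginal utility it receives from prompt $i$ at exposure $t$. Since $\sum_ix_i\le M$,
$$
\mathrm{Reg}^{\rm dyn}_K\ge\sum_i\int_0^\infty\Big[(\varphi(c,t)-\mu)\mathbf 1\{t\le1\}-(\varphi_i(t)-\mu)\mathbf 1\{t\le x_i\}\Big]dt .
$$
The integrand is nonnegative, because $\varphi_i(t)\le\varphi(c,t)$ for $t\le1$ and $\varphi_i(t)\le\mu$ for $t\ge1$. For $i\in T$ and $a_i<t\le3/4$, it is at least
$$
\min\{\varphi(c,t)-\mu,\ \varphi(c,t)-\varphi(c-\delta,t)\}\ge e^{-1/2}\min\{1/16,\ \delta/2\}\ge0.3\,\delta .
$$
These intervals have total length at least $3M/8-M/4=M/8$. The regret is therefore at least $0.15\,wM\ge wM/7$. ∎

## Appendix F: Proofs for Bernoulli Feedback

**Proof of Proposition 1.** We omit the index $i$. For an integer $t\ge0$, put
$$
v=2qt,\qquad\bar v=\max\{v,J^{1/3}\},\qquad\psi=\sqrt{\bar v}\,\max\{J/\bar v,\ \bar v/J\}^{1/8}.
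$$
Define $Y=\max\{1,\sup_t|m_t-v|/\psi\}$. If $q=0$, then $Y=1$.

If $q>0$, consider for each $j\in\mathbb Z$ the block of $t$ with $2^jJ\le\bar v<2^{j+1}J$. A nonempty block has $2^{j+1}J>1$. Rosenthal's inequality gives $\mathbb E|m_t-v|^{12}\lesssim v^6+v$. By Doob's maximal inequality, the maximum of $|m_t-v|^{12}$ over the block has expectation $\lesssim(2^jJ)^6$. On the block, $\psi\ge(2^jJ)^{1/2}2^{(|j|-1)/8}$. Hence
$$
\mathbb EY^{12}\lesssim1+\sum_j2^{-3|j|/2}\lesssim1 .
$$

For $t=0$ the second alternative of the proposition holds. Let $t\ge1$, and write $m=m_t$ and $\beta=(J\max\{m,J^{1/3}\})^{1/4}\ge J^{1/3}$.

*Case $\hat q<q$.* Then $2t\hat q=m+\beta<v$. Hence $\bar v=v$ and $\rho\le(v-m)/v\le Y\psi/v$. If $v\ge J$, this is at most $Y/\sqrt J$.

Suppose $v<J$, so that $\psi=v^{3/8}J^{1/8}$. We claim that $v-m\ge\frac12(Jv)^{1/4}$. If $m\ge v/2$, this follows from $v-m>\beta$. If $m<v/2$, it follows from $v^3\ge J$. The claim gives $Y\ge\frac12(J/v)^{1/8}$, and therefore
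$$
\rho\le Y(J/v)^{5/8}/\sqrt J\le32Y^6/\sqrt J .
$$

*Case $\hat q\ge q$.* We have $\psi\le(J\bar v)^{1/4}\le\bar v$ when $\bar v\le J$, and $(J\bar v)^{1/4}\le\psi\le\bar v$ when $\bar v>J$. In both situations $\max\{m,J^{1/3}\}\le2Y\bar v$. Consequently
$$
2t(\hat q-q)\le m-v+\beta\le Y\psi+2Y(J\bar v)^{1/4}.
$$
If $v>J$, this gives $\rho\le3Y\psi/v\le3Y/\sqrt J$. If $v\le J$, the right side is at most $3Y(J^{1/3}+(Jv)^{1/4})$. Since also $\hat q-q\le1/4$, we obtain $\hat q-q\le2Y\omega(t)$. ∎

**Proof of Theorem 4(a).** The hypothesis gives $J^3=n^2/\lambda^2\ge n\ge1$. Write $\Gamma_{i,k}=\Gamma(c_i,\hat c_{i,k},s_{i,k})$. By (1) and Lemmas 1 and 3,
$$
\mathrm{Reg}^{\rm stat}_K\le M\tau+\frac2K\sum_{k=2}^K\sum_i\Gamma_{i,k}.\tag{9}
$$
Lemma 1 and Proposition 1 give
$$
\Gamma_{i,k}\lesssim Y_i^{12}/J+\lambda Y_i\,\omega_i(t_{i,k})\,s_{i,k}.\tag{10}
$$

Call a pair $(i,k)$ *late* if $\Phi(D_{i,k-1},Q_{i,k-1})>(1+\lambda)Z$. By Lemma 2, at most $M/Z$ prompts are late in any round. Since $\Gamma_{i,k}\le\lambda\kappa$, late pairs contribute at most $2\lambda M/R$ to (9).

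Let $S_{i,k}=\sum_{j=2}^kf_{i,j}$, $L=\ln(2(1+\lambda)Z)$ and $\ell=N_{\max}+4L+8$. If $(i,k)$ is not late, then
$$
|D_{i,k-1}|\le\tfrac34Q_{i,k-1}+L\le\tfrac34S_{i,k-1}+L .
$$
Since $z_{i,k-1}\ge S_{i,k-1}+D_{i,k-1}-1$, it follows that
$$
t_{i,k}\ge\frac g2(z_{i,k-1}-1)\ge\frac g8(S_{i,k}-\ell).
$$
Put $\bar x_i=S_{i,K}/R$, so that $\sum_i\bar x_i\le M$. As $\omega_i$ is nonincreasing and at most one,
$$
\sum_{k:\,(i,k)\text{ not late}}f_{i,k}\,\omega_i(t_{i,k})\le\int_0^{S_{i,K}}\omega_i\Big(\frac g8(y-\ell)_+\Big)dy\le\ell+\frac8g\int_0^{n\bar x_i}\omega_i(t)\,dt .
$$
For any $T\ge0$, integrating the two terms of $\omega_i$ separately gives
$$
\int_0^T\omega_i(t)\,dt\le J^{1/3}\big(1+\ln(1+T)\big)+4\sqrt J .
$$
Moreover, $\ln(1+n\bar x_i)\le\ln(1+J^3)+\sqrt{\bar x_i}\lesssim J^{1/6}+\sqrt{\bar x_i}$. The integral up to $n\bar x_i$ is therefore $\lesssim\sqrt J\,(1+\sqrt{\bar x_i})$.

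Substitute these bounds into (9) and (10), using $s_{i,k}/K=f_{i,k}/R$ and $\lambda/n=J^{-3/2}$:
$$
\mathrm{Reg}^{\rm stat}_K\lesssim M\tau+\sum_i\left[\frac{Y_i^{12}+Y_i(1+\sqrt{\bar x_i})}J+\frac{\lambda\ell Y_i}R\right].
$$
Use $Y_i\sqrt{\bar x_i}\le Y_i^2+\bar x_i$ and take expectations. This yields
$$
\mathbb E\,\mathrm{Reg}^{\rm stat}_K/M\lesssim\tau+1/J+\lambda\ell/R .
$$
The claim follows because $1/K\le N_{\max}/R$ and $\ell\lesssim\lambda+N_{\max}+\ln K$. ∎

**A common family for the lower bounds.** Let $0<c\le\min\{1,\lambda\}/6$ and $\mu=ce^{-2c}$. Give $\lfloor M/2\rfloor$ *high* prompts the normalized rate $c$. Give $\lfloor M/2\rfloor$ *low* prompts rates at most $c(1-3c)\le\mu-c^2$. If one prompt remains, give it the rate $c_0\in[0,c]$ with $c_0e^{-c_0}=\mu$.

The normalized exposures $x_i^\circ=2,0,1$ for these three types are feasible and sum to $M$. Any feasible normalized exposures $\mathbf x$ therefore satisfy
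$$
\begin{aligned}
\mathrm{Reg}^{\rm stat}_K&\ge\sum_i\big[u(c_i,x_i^\circ)-u(c_i,x_i)-\mu(x_i^\circ-x_i)\big]\\
&\ge c^2\sum_{i\text{ low}}x_i+\frac{c^2}3\,\#\{i\text{ high}:x_i<1\}.
\end{aligned}\tag{11}
$$
For high prompts we used concavity and the curvature bound $c^2e^{-2c}\ge\frac23c^2$ on $[0,2]$.

We choose all success probabilities in $[0,1/4]$, where $|p-p'|\le2|q-q'|$. Bounding the divergence by the $\chi^2$ distance gives
$$
\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le4(q-q')^2/q' .\tag{12}
$$
By Pinsker's inequality, a divergence of at most $1/6$ implies a total variation distance below $1/3$.

**Proof of Theorem 4(b).** Take $c=\frac16(\lambda/n)^{1/3}$, which is admissible by the hypothesis on $n$, and take low rates equal to $c(1-3c)$. Arrange the prompts in pairs. Choose the high member of each pair uniformly and independently.

Fix a pair $(a,b)$ and condition on the choices in the other pairs. Let $E$ be the event that some round $k$ has $z_{a,k}\ge R$ and $z_{b,k-1}<R$. This event is settled as soon as the scheduler decides to bring either prompt to $R$ units or more. Hence it depends on the reward streams of $a$ and $b$ only through their first $n$ entries.

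By (12), the divergence between the two laws of these $2n$ rewards is at most $2n\cdot18c^3/\lambda=1/6$. Thus
$$
\mathbb P(E\mid a\text{ low})+\mathbb P(E^c\mid a\text{ high})\ge2/3 .
$$
On $E$ we have $x_a\ge1$. On $E^c$ we have $x_a<1$ or $x_b\ge1$. In either of the two displayed cases the pair contributes at least $c^2/3$ to (11), so its expected contribution is at least $c^2/9$.

There are at least $M/3$ pairs. Averaged over the instances, the expected regret per prompt is at least $c^2/27=(\lambda/n)^{2/3}/972$. Some instance attains at least this average. ∎

**Proof of Theorem 4(c).** Take $c=1/6$ and $\delta=n^{-1/3}$, and fix which prompts are low. Give each low prompt the rate $q'=1/48$ or $q''=(1-\delta)/48$, uniformly and independently. Write $e_i=\frac1K\sum_k|\hat q_{i,k+1}-q_i|$. By (11),
$$
\mathrm{Reg}^{\rm stat}_K+M\bar e^{\rm stat}_K\ge\sum_{i\text{ low}}\big(x_i/36+e_i\big).
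$$
Fix a low prompt $i$ and condition on the other rates. Let $E$ be the event that $x_i<\delta$ and $\frac1K\sum_k|\hat q_{i,k+1}-q'|<\delta/96$. This event depends on the stream of prompt $i$ only through its first $\lfloor\delta n\rfloor$ entries. By (12), the divergence between their two laws is at most $\delta n\cdot\delta^2/12=1/12$.

The quantity $x_i/36+e_i$ is at least $\delta/96$ on $E$ when $q_i=q''$, and on $E^c$ when $q_i=q'$. Its expectation is therefore at least $\delta/288$. At least $M/3$ prompts are low, so some instance has
$$
\mathbb E\big[\mathrm{Reg}^{\rm stat}_K/M+\bar e^{\rm stat}_K\big]\ge\delta/864 .\qquad∎
$$
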